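# On the Exact VC Dimension of Bounded Margin Classifiers in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hush and Scovel found the largest margin with which $k$ points in a Euclidean ball can be shattered. We find it exactly in $L_p$: for $1<p\le2$ and every $k\ge16$, and for each $2<p<\infty$ and all sufficiently large $k$. The maximum is attained by a regular simplex whose shape changes at $p=2$ and, for even $k$, again at $p=3$. This gives the exact VC and fat-shattering dimensions of affine classifiers in $L_p$ at all small margins.

**Keywords:** margin, Vapnik-Chervonenkis dimension, regular simplex, $L_p$ space, fat-shattering

## 1. Introduction

The capacity of a linear classifier can be controlled through its margin, whatever the dimension of the data (Vapnik, 1998). How much control a given margin provides depends on the norm. Support vector machines use the Euclidean norm, while the $p$-norm algorithms of Grove et al. (2001) use the other $\ell_p$ norms. In each case the VC dimension is governed by the following extremal problem.

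**Definition 1.** Let $1<p<\infty$ and $q=p/(p-1)$. For points $x=(x_1,\dots,x_k)$ in a real space $L_p(\mu)$ and a nonempty proper subset $S\subset\{1,\dots,k\}$, the *margin* $\rho(x_S)$ is the distance between the convex hulls of $\{x_i:i\in S\}$ and $\{x_i:i\notin S\}$. Put
$$\rho_p(k)=\sup_x\ \min_S\ \rho(x_S),$$
where the supremum is over all measures $\mu$ and all $x$ with $\|x_i\|_p\le1$.

Throughout, $n=\lfloor k/2\rfloor$. The Euclidean case is known.

**Theorem 1 (Hush & Scovel, 2001).** *The value $\rho_2(k)$ is attained by a regular simplex inscribed in the unit sphere, so that*
$$\rho_2(k)^2=\Big(\frac1n+\frac1{k-n}\Big)\frac{k}{k-1}.$$

In geometric language this concerns the width of a simplex, which was studied earlier by Alexander (1977). For other $p$, the order of $\rho_p(k)$ is $k^{-1/\max(2,q)}$. This goes back to the bounds through Rademacher type of Gurvits (1997) and Mendelson and Schechtman (2004). Orders of growth for this and related problems are also the subject of recent work by Ashlagi et al. (2026), Ivanov et al. (2026), and Ivanov and Kadets (2026).

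Standard tools say something about constants as well. Interpolating the Euclidean estimate with the trivial one at $p=1$ gives $\rho_p(k)\le2(k-1)^{-1/q}$ for $p<2$ and even $k$. For $p>2$ and classifiers without a bias term, the leading constant follows from Haagerup (1981). These arguments do not give the value of $\rho_p(k)$, and we know of no earlier exact counterpart of Theorem 1 for any $p\ne2$ in $(1,\infty)$.

Theorem 2 below supplies one. We keep Hush and Scovel's view of the problem as a game against a random dichotomy. In their proof an identity makes every centered configuration on the sphere a best reply to a random balanced dichotomy. That identity is special to $p=2$, and most of our work goes into finding the best replies without it. For $2<p<3$ and even $k$, the dichotomy must even be unbalanced part of the time.

We start with three lemmas.

## 2. Preparation

For $|S|=s$, let $u=u_S\in\mathbb R^k$ equal $1/s$ on $S$ and $-1/(k-s)$ off $S$. Let $E_s$ denote the average over all $S$ of size $s$. For $a\in\mathbb R^k$, write $\bar a$ for the mean of its coordinates, and put
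$$F_s(a)=E_s|u\cdot a|^p,\qquad N(a)=\frac1k\sum_i|a_i|^p,\qquad \sigma(a)^2=\frac1k\sum_i(a_i-\bar a)^2 .$$
If $|J|=j$ with $0<j<k$, then
$$R_j^p:=\min_c N(1_J-c)=\big((j/k)^{1-q}+(1-j/k)^{1-q}\big)^{1-p}.$$
Let $c_j$ be the minimizing constant. Our payoff matrix is $A_{s,j}=F_s(1_J)/R_j^p$, that is,
$$A_{s,j}=\frac1{R_j^p}\sum_h\frac{\binom jh\binom{k-j}{s-h}}{\binom ks}\left|\frac{kh-sj}{s(k-s)}\right|^p .\tag{1}$$
It is unchanged by $s\mapsto k-s$ and by $j\mapsto k-j$.

Given a probability vector $\omega=(\omega_1,\dots,\omega_{k-1})$, assign mass $\omega_j/\binom kj$ to each set $J$ of size $j$. In $L_p$ of this finite measure space define $t^\omega=(t_1,\dots,t_k)$ by
$$t_i(J)=(1_J(i)-c_{|J|})/R_{|J|}.$$
These are unit vectors, and every permutation of them is induced by a linear isometry. In this sense $t^\omega$ is a regular simplex.

**Lemma 1.** *For all probability vectors $\omega$ and $\pi$ on $\{1,\dots,k-1\}$,*
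$$\min_s\sum_j\omega_jA_{s,j}=\min_S\rho(t^\omega_S)\le\rho_p(k)\le\max_{a\neq0}\frac{\sum_s\pi_sF_s(a)}{N(a)} .$$

**Proof:** Average a closest pair of points of the two hulls of $t^\omega$ over the permutations preserving $S$. By convexity of the norm, the two centroids are also a closest pair. Hence $\rho(t_S^\omega)^p=\|\sum_iu_it_i\|_p^p=\sum_j\omega_jA_{s,j}$.

For arbitrary $x$, the centroids give $\rho(x_S)\le\|\sum_iu_ix_i\|_p$. If $\Lambda$ is the maximum on the right, then
$$\min_S\rho(x_S)^p\le\int\sum_s\pi_sF_s(x_1,\dots,x_k)\,d\mu\le\frac\Lambda k\sum_i\|x_i\|_p^p\le\Lambda.\qquad\square$$

The next two lemmas are needed only for $p>2$. Put $w=\frac{\sqrt k}2u$. Then $E_s(w\cdot a)=0$ and
$$E_s(w\cdot a)^2=\frac{k^2}{4s(k-s)}\,\frac k{k-1}\,\sigma(a)^2.\tag{2}$$

**Lemma 2.** *If $k\ge4$, $s\in\{n-1,n\}$ and $r\ge1$, then $E_s|w\cdot a|^r\le C_r\,\sigma(a)^r$, where $C_r$ depends only on $r$.*

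**Proof:** We may assume $\bar a=0$, so that $w\cdot a$ is $\sum_{i\in S}a_i$ times a factor of order $k^{-1/2}$. Generate $S$ by choosing $s$ disjoint random pairs $(i_l,i_l')$ and then one element of each. With independent signs $\epsilon_l$,
$$2\sum_{i\in S}a_i=\sum_l\epsilon_l(a_{i_l}-a_{i'_l})-\sum_{i\text{ unpaired}}a_i .$$
At most three indices are unpaired, so Khintchine's inequality gives the claim. $\square$

Let $H=|S\cap J|$, with $J$ fixed of size $j$ and $S$ uniform of size $s$. Put $\alpha=1-2s/k$ and $\beta=1-2j/k$. Then
$$EH=\frac{s+j}2-\frac k4+\frac{k\alpha\beta}4,\qquad V:=\operatorname{Var}H=\frac{k^2(1-\alpha^2)(1-\beta^2)}{16(k-1)}.\tag{3}$$
With $M_{s,j}=E|H-EH|^p/V^{p/2}$, formula (1) becomes
$$A_{s,j}=\Big(\frac4{k-1}\Big)^{p/2}\frac{\psi(\beta)}{(1-\alpha^2)^{p/2}}\,M_{s,j},\tag{4}$$
where
$$\psi(\beta)=(1-\beta^2)^{p/2-1}\left(\frac{(1+\beta)^{q-1}+(1-\beta)^{q-1}}2\right)^{p-1}.$$
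Let $g$ be the standard normal density, and define
$$m_p=\int|x|^pg(x)\,dx,\qquad b_p=-\frac{2\Gamma(p+1)\sin(\pi p/2)\,g(0)}{(2\pi)^{p+1}},\qquad Z(t)=\sum_{l\in\mathbb Z\setminus\{0\}}\frac{\cos2\pi lt}{|l|^{p+1}}.$$

**Lemma 3.** *Fix $p>2$ and $0<\eta<1$. There are numbers $G_k=m_p\big(1-\frac{p(p-2)}{12k}\big)+O(k^{-3/2})$ such that, uniformly for $0\le\alpha,\beta\le\eta$,*
$$M_{s,j}=G_k+b_p\Big(\frac{16}k\Big)^{\frac{p+1}2}Z\Big(\frac{s+j}2-\frac k4\Big)+O\Big(\frac{\alpha^2+\beta^2}{\sqrt k}+k^{-\frac{p+2}2}\Big).$$

**Proof:** A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Therefore $|Ee^{itH}|\le e^{-2V\sin^2(t/2)}$, and the cumulants of $H$ satisfy $|K_m|\le C^mm!\,V$ for $m\ge2$, with $C$ absolute. In our range $V$ has order $k$, so $\lambda_m:=K_m/V^{m/2}=O(k^{1-m/2})$.

We first see how $\lambda_m$ depends on $(\alpha,\beta)$. The factorial moments of $H$ are $(s)_m(j)_m/(k)_m$. Thus, for large $k$, $K_m$ is a polynomial in $(\alpha,\beta)$ of degree at most $m$ in each variable. It is $O(k)$ on the whole grid $0\le s,j\le k$, so by interpolation its coefficients are $O(k)$. Complementing $S$ or $J$ shows that it is even in each variable for even $m$, and odd in each for odd $m\geq3$. It therefore has no linear terms, and
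$$\lambda_m=\lambda_m^0+O\big(k^{-1/2}(\alpha^2+\beta^2)\big),\qquad m\ge3,\tag{5}$$
where $\lambda_m^0$ is the value at $\alpha=\beta=0$. Here $\lambda_3^0=0$, and the hypergeometric kurtosis formula gives $\lambda_4^0=-2(k-4)/(k(k-3))$.

Now apply Fourier inversion on $[-\pi,\pi]$. Use the cumulant series for $|t|\le k^{-1/2}\log k$ and the bound on the characteristic function elsewhere. This gives the local Edgeworth expansion (cf. Petrov, 1975, Chapter VII)
$$P(H=h)=V^{-1/2}g(x)\big(1+Q(x)\big)+O(k^{-p-2}),\qquad x=\frac{h-EH}{\sqrt V},$$
uniformly in $h$. Here $Q$ is a fixed polynomial in $x$ and finitely many $\lambda_m$, $m\ge3$. In terms of Hermite polynomials,
$$Q=\tfrac{\lambda_3}6He_3+\tfrac{\lambda_4}{24}He_4+\tfrac{\lambda_3^2}{72}He_6+\big(\text{terms with coefficients }O(k^{-3/2})\big).$$
Multiply by $|x|^p$ and sum over $0\le h\le k$. Since $|x|=O(\sqrt k)$, the errors total $O(k^{-(p+2)/2})$. Extending the main sum to all integers $h$ changes it by an exponentially small amount.

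We evaluate that sum by Poisson summation, with kernel $e^{-2\pi ix\xi}$. The Fourier transform of $|x|^pg(x)$ is $b_p|\xi|^{-p-1}+O(|\xi|^{-p-3})$, and that of $|x|^pg(x)x^m$ is $O(|\xi|^{-p-1})$ (Lighthill, 1958). As the coefficients of $Q$ are $O(k^{-1/2})$,
$$M_{s,j}=\int|x|^pg\,(1+Q)\,dx+b_pV^{-(p+1)/2}Z(EH)+O(k^{-(p+2)/2}).$$
Let $G_k$ be the integral with each $\lambda_m$ replaced by $\lambda_m^0$. By (5) this replacement costs an admissible error. The expansion of $G_k$ follows from $\int|x|^pg\,He_4\,dx=p(p-2)m_p$.

Finally, $Z$ is bounded and Lipschitz. By (3), replacing $V$ by $k/16$ and dropping $k\alpha\beta/4$ from $EH$ costs $O\big(k^{(1-p)/2}(\alpha^2+\beta^2)+k^{-(p+3)/2}\big)$, which is also admissible. $\square$

## 3. Statement and proof of the theorem

Recall that $n=\lfloor k/2\rfloor$ and that $A_{s,j}$ is the explicit sum (1).

**Theorem 2.**

*(a) If $1<p\le2$ and $k\ge16$, then*
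$$\rho_p(k)=\big(n^{1-p}+(k-n)^{1-p}\big)^{1/p}\,\big(1+(k-1)^{1-q}\big)^{1/q}.$$

*(b) For each $2<p<\infty$ there is a $k_0(p)$ such that the following holds for $k\ge k_0(p)$. If $p\ge3$ or $k$ is odd, then*
$$\rho_p(k)^p=A_{n,n}.$$
*If $2<p<3$ and $k$ is even, then*
$$\rho_p(k)^p=\frac{A_{n,n}A_{n-1,n-1}-A_{n,n-1}A_{n-1,n}}{A_{n,n}+A_{n-1,n-1}-A_{n,n-1}-A_{n-1,n}} .$$

*Each of these three values is attained by a regular simplex $t^\omega$. The support of $\omega$ is $\{1\}$, $\{n\}$ and $\{n-1,n\}$, respectively.*

**Proof:** The plan is to choose $\omega$ and $\pi$ so that the two ends of Lemma 1 agree. We do this using Lemmas 4–6, which are proved below.

For (a), put $B=1+(k-1)^{1-q}$. Then $A_{s,1}=(s^{1-p}+(k-s)^{1-p})B^{p-1}$, which by convexity is smallest at $s=n$. Lemma 4 says that $F_n\le A_{n,1}N$. Concentrating $\omega$ at $1$ and $\pi$ at $n$ gives $\rho_p(k)^p=A_{n,1}$.

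For (b), consider the $2\times2$ game $A_{s,j}$ with $s,j\in\{n-1,n\}$, in which $s$ minimizes and $j$ maximizes. Let $v$ be its value, and let $\pi$ and $\omega$ be optimal strategies. By Lemma 6(i) and the symmetries of $A$,
$$\sum_s\pi_sA_{s,j}\le v\quad\text{for every }j,\qquad\sum_j\omega_jA_{s,j}\ge v\quad\text{for every }s.$$
By Lemma 5, the maximum in Lemma 1 is attained at a multiple of some $1_J-c$. It is therefore at most $\max_j\sum_s\pi_sA_{s,j}\le v$. Hence $\rho_p(k)^p=v$, and Lemma 6(ii) evaluates $v$. $\square$

**Lemma 4.** *If $1<p\le2$ and $k\ge16$, then for every $a\in\mathbb R^k$,*
$$E_n|u\cdot a|^p\le B^{p-1}\,E_n|u_1|^p\,\sum_i|a_i|^p .$$

**Proof:** Assume that $a$ is not constant. After permuting coordinates and changing sign, $a_1-\bar a=\max_i|a_i-\bar a|$. Let $b$ be the mean of $a_2,\dots,a_k$, and put
$$d=a_1-b>0,\qquad W=\sum_{i\ge2}(a_i-b)^2,\qquad\kappa=\frac k{k-1},\qquad\varepsilon=q-2 .$$

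*Reduction to a quadratic form.* Given $u_1$, the variable $u\cdot a$ has mean $u_1d$ and variance $\tau_\pm u_1^2W$, the sign being that of $u_1$, where
$$\tau_+=\frac{k^2(n-1)}{(k-n)(k-1)(k-2)},\qquad\tau_-=\frac{k^2(k-n-1)}{n(k-1)(k-2)} .$$
Use the concavity of $t^{p/2}$ first conditionally on $u_1$, and then under the law of $u_1$ weighted by $|u_1|^p$. This gives
$$E_n|u\cdot a|^p\le E_n|u_1|^p\,(d^2+\tau W)^{p/2},\tag{6}$$
where $\tau=\nu\tau_++(1-\nu)\tau_-$ and $\nu=n^{1-p}/(n^{1-p}+(k-n)^{1-p})$.

For even $k$ we have $\tau=\kappa$. For odd $k$ we have $\tau=\kappa\frac k{k-2}\big(1-\frac{2\nu}{n+1}\big)$. This equals $\kappa$ at $p=2$, and $0\le\partial\nu/\partial p\le1/(4n)$. Since $n\ge8$, in both cases
$$\kappa\le\tau\le\kappa\Big(1+\frac{2-p}{100}\Big)<1.08 .$$
The arithmetic-geometric mean inequality gives
$$B=\kappa\Big(1-\frac1k+\frac1k(k-1)^{-\varepsilon}\Big)\ge\kappa(k-1)^{-\varepsilon/k}.$$
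Also $2-p\le\varepsilon$, and $\frac{\log(k-1)}k+\frac1{100}<0.18<\log\frac65$ for $k\ge16$. Therefore
$$(5/6)^\varepsilon\,\tau\le B.\tag{7}$$

Scale $a$ so that $d^2+\tau W=1$. Put $\delta=d/(k-1)$, and define
$$z_1=d,\qquad z_i=y_i-\delta,\quad\text{where } y_i=\tau(a_i-b)\quad(i\ge2).$$
Then
$$z\cdot a=1,\qquad\sum_{i\ge2} y_i=0,\qquad\sum_{i\ge2} y_i^2=\tau(1-d^2),\qquad\sum_i z_i^2=\kappa d^2+\tau(1-d^2)\le\tau.$$
By (6) and Hölder's inequality, it suffices to show that $\sum_i|z_i|^q\le B$.

*Proof of $\sum|z_i|^q\le B$ when $d\le5/6$.* We have $d=\kappa(a_1-\bar a)$, and $z_i=\kappa(a_i-\bar a)+(1-\kappa/\tau)y_i$ for $i\ge2$. Hence $|z_i|\le d+0.02$. If $|z_i|>5/6$ for some $i\ge2$, then $d>0.8$ and $z_1^2+z_i^2>1.08$, which is impossible. So all $|z_i|\le5/6$, and (7) gives $\sum|z_i|^q\le(5/6)^\varepsilon\tau\le B$.

*Proof of $\sum|z_i|^q\le B$ when $d>5/6$.* Now $\delta\le d/15\le1/15$ and $|y_i|\le\min(0.58,\,0.7d)$. Expand $|y_i-\delta|^q$ about $y_i=0$. The linear terms sum to zero, and $d^q+(k-1)\delta^q=Bd^q$. Thus
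$$\sum_i|z_i|^q\le Bd^q+\sum_{i\ge2}y_i^2I_i,\qquad I_i=q(q-1)\int_0^1(1-t)(\delta+t|y_i|)^\varepsilon dt .$$
If $\varepsilon\ge1$, Minkowski's inequality and $q(q-1)/2\le3^\varepsilon$ give
$$I_i\le(3\delta+|y_i|)^\varepsilon\le(5/6)^\varepsilon.$$
If $\varepsilon\le1$, Jensen's inequality and $q-1\le e^\varepsilon$ give
$$I_i\le\frac q2\big(e(\delta+|y_i|/3)\big)^\varepsilon\le\frac q2(0.3\,e\,d)^\varepsilon\le\frac q2\,d^\varepsilon(5/6)^\varepsilon .$$
Both $1-d^2$ and $\frac q2d^\varepsilon(1-d^2)$ are at most $1-d^q$. In either case, then,
$$\sum_{i\ge2} y_i^2I_i\le(5/6)^\varepsilon\tau(1-d^q)\le B(1-d^q).\qquad\square$$

At $p=2$ we have $\sum z_i^2=\kappa=B$ without any of the numerical estimates. The argument then needs only $k\ge3$, and it recovers Theorem 1.

**Lemma 5.** *Fix $p>2$. For all sufficiently large $k$ and every probability vector $\pi$ on $\{n-1,n\}$, each maximizer of $\sum_s\pi_sF_s(a)/N(a)$ takes exactly two values.*

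**Proof:** Consider any sequence of such $\pi$ and maximizers $a$, with $k\to\infty$ and $N(a)=1$. Write $E=\sum_s\pi_sE_s$, $f=w\cdot a$ and $\Lambda=E|f|^p$.

We use the central limit theorem for sampling without replacement (Erdős & Rényi, 1959; Hájek, 1960). It says that the standardized sample sum is asymptotically normal if $s/k\to1/2$ and $\max_i(a_i-\bar a)^2/\sum_i(a_i-\bar a)^2\to0$. By Lemma 2, all moments then converge as well.

Testing a vector of $n$ ones and $k-n$ minus ones gives $\Lambda\ge m_p-o(1)$. So $\sigma(a)$ is bounded away from zero, by Lemma 2. Since $|a_i|\le k^{1/p}=o(\sqrt k)$, the theorem applies to $a$ itself, and (2) gives $\Lambda=m_p\sigma(a)^p+o(1)$. But $\sigma(a)^2\le1-\bar a^2$. Therefore
$$\sigma(a)\to1,\qquad\bar a\to0,\qquad\Lambda\to m_p,$$
and $f$ is asymptotically standard normal. This remains true conditionally on which of two given indices $i,j$ lie in $S$. Indeed, those indices contribute $o(1)$ to $f$, and the theorem applies to the other $k-2$ values. As $i,j$ may depend on $k$ arbitrarily, the estimates below are uniform in them.

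Let $\varphi(t)=|t|^{p-2}t$. Write $\varphi[x,y]$ for its difference quotient, with $\varphi[x,x]=\varphi'(x)$. The $C^2$ function $a'\mapsto E|w\cdot a'|^p-\Lambda N(a')$ has a global maximum at $a$, so
$$kE[\varphi(f)w_i]=\Lambda\varphi(a_i),\qquad kE[\varphi'(f)w_i^2]\le\Lambda\varphi'(a_i).\tag{8}$$
Summing the equalities gives $\sum_i\varphi(a_i)=0$. Since $kw_i^2=1+o(1)$ and $\int\varphi'g=m_p$, the inequalities give
$$\varphi'(a_i)\ge1-o(1).\tag{9}$$

Next we use an exchangeable pair, in the manner of Stein (1986). Swapping $w_i$ and $w_j$ preserves the law of $w$ and changes $f$ to $f'=f-(w_i-w_j)(a_i-a_j)=f+o(1)$. Subtract two of the equalities in (8) and symmetrize. For $a_i\ne a_j$ this gives
$$\Lambda\,\varphi[a_i,a_j]=\frac k2E\big[(w_i-w_j)^2\varphi[f,f']\big].$$
The factor $\frac k2(w_i-w_j)^2$ equals $2+o(1)$ when exactly one of $i,j$ lies in $S$, and vanishes otherwise. That event has probability $\frac12+o(1)$, so the right side tends to $\int\varphi'g=m_p$. Hence
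$$\varphi[a_i,a_j]=1+o(1)\quad\text{whenever }a_i\ne a_j.\tag{10}$$

Multiply (10) by $a_i-a_j$ and average over $j$ to get $\varphi(a_i)=a_i+o(1+|a_i|)$. Every $a_i$ is thus within $o(1)$ of $-1$, $0$ or $1$, and (9) excludes $0$. Two distinct coordinates near $1$, or two near $-1$, would have $\varphi[a_i,a_j]\to p-1>1$, contrary to (10). So for large $k$ the vector $a$ takes at most two values. It is not constant, because $\Lambda>0$. $\square$

**Lemma 6.** *Fix $p>2$ and let $k$ be sufficiently large. For $1\le i\le n-2$, let $i'$ be the element of $\{n-1,n\}$ with the parity of $i$.*

*(i) If $s\le n-2$ and $j\in\{n-1,n\}$, then $A_{s,j}>A_{s',j}$. If $j\le n-2$ and $s\in\{n-1,n\}$, then $A_{s,j}<A_{s,j'}$.*

*(ii) The game on $\{n-1,n\}^2$ has a saddle point at $(n,n)$ if $p\ge3$ or $k$ is odd. Otherwise both optimal strategies are fully mixed, and the value is the quotient in Theorem 2(b).*

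*Proof of (i):* Since $q<2$, the second factor of $\psi$ decreases on $[0,1)$. Thus
$$\frac{\psi(\beta)}{\psi(\beta')}\le\Big(\frac{1-\beta^2}{1-\beta'^2}\Big)^{p/2-1},\qquad0\le\beta'\le\beta<1.\tag{11}$$
Divide all entries by the common factor $(4/(k-1))^{p/2}$ in (4). By Lemma 3, the four entries indexed by $\{n-1,n\}^2$ then tend to $m_p$. We always have $M_{s,j}\ge1$. For $s\in\{n-1,n\}$, Lemma 2 and (2) give $M_{s,j}\le C_p$. So there is an $\eta<1$, depending only on $p$, such that the first claim holds when $\alpha>\eta$ and the second when $\beta>\eta$.

Now take $\alpha\le\eta$ in the first claim, and let $\alpha'$ correspond to $s'$. Then $\alpha',\beta\le3/k$ and $\alpha\ge\alpha'+4/k$, so $(1-\alpha'^2)/(1-\alpha^2)\ge1+\alpha^2/2$. The $Z$ terms in Lemma 3 agree for $s$ and $s'$, because $Z$ has period one. Consequently, uniformly in $s$,
$$\frac{A_{s,j}}{A_{s',j}}\ge(1+\alpha^2/2)^{p/2}\big(1-o(1)\alpha^2\big)>1 .$$
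For $\beta\le\eta$ in the second claim, the same reasoning and (11) give
$$\frac{A_{s,j}}{A_{s,j'}}\le(1+\beta^2/2)^{1-p/2}\big(1+o(1)\beta^2\big)<1 .$$

*Proof of (ii):* For the four entries, the error in Lemma 3 is $o(k^{-2})$. If $p>3$, the $Z$ term is also $o(k^{-2})$. If $k$ is odd, the argument of $Z$ is $\pm\frac14$ modulo one, so that term is the same for all four entries. In both cases the four values of $M_{s,j}$ agree to within $o(k^{-2})$. Passing from $n$ to $n-1$ increases $\alpha^2$, or $\beta^2$, by at least $4/k^2$. So (4) and (11) give the saddle point inequalities
$$A_{n,n-1}<A_{n,n}<A_{n-1,n}.\tag{12}$$

Let $k$ be even. Up to $o(k^{-2})$, the diagonal values of $M_{s,j}$ agree, as do the off-diagonal values. The two groups differ by
$$\Delta=|b_p|(16/k)^{(p+1)/2}\big(Z(0)-Z(\tfrac12)\big).$$
At $p=3$ we have $b_3=12g(0)/(2\pi)^4$, $Z(0)-Z(\frac12)=\pi^4/24$ and $m_3=4g(0)$. Hence $\Delta/m_3=2/k^2$. Also $\psi(\beta)=1-\frac34\beta^2+O(\beta^4)$. Therefore
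$$\frac{A_{n-1,n}}{A_{n,n}}=1+\frac{6\pm2+o(1)}{k^2},\qquad\frac{A_{n,n-1}}{A_{n,n}}=1+\frac{-3\pm2+o(1)}{k^2},$$
and (12) holds again.

For $2<p<3$ we have $b_p\neq0$, so $k^2\Delta\to\infty$, while $\psi(\beta)(1-\alpha^2)^{-p/2}=1+O(k^{-2})$. Either both diagonal entries of $A$ exceed both off-diagonal entries, or the reverse holds. Each player's optimal strategy is then the fully mixed one that equalizes the opponent's two payoffs. Solving for it gives the stated quotient. $\square$

This completes the proof of Theorem 2.

## 4. Fat shattering

We now invert Theorem 2 to express the number of points in terms of the margin.

**Definition 2.** Points $x_1,\dots,x_k\in L_p(\mu)$ are *$\gamma$ fat shattered* by the affine functions if there are thresholds $r_1,\dots,r_k$ with the following property. Each $b\in\{\pm1\}^k$ admits a functional $\ell_b$ of norm at most one and a number $\theta_b$ such that
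$$b_i\big(\ell_b(x_i)+\theta_b-r_i\big)\ge\gamma,\qquad i=1,\dots,k.$$
The points are *$\gamma$ level fat shattered* if the $r_i$ can be taken equal.

The level fat-shattering dimension is the VC dimension of classifiers with margin at least $2\gamma$. The Euclidean fat-shattering dimension was studied by Hush and Scovel (2004).

**Theorem 3.** *Let $L_p(\mu)$ be infinite dimensional and let $0<\gamma\le1$. On its unit ball, the $\gamma$ fat-shattering and $\gamma$ level fat-shattering dimensions both equal $D=\max\{k:\rho_p(k)\ge2\gamma\}$.*

*(a) If $1<p\le2$ and $\gamma^{-q}\ge16$, then $D$ is the largest $k$ with*
$$\big(\lfloor k/2\rfloor^{1-p}+\lceil k/2\rceil^{1-p}\big)^{1/p}\big(1+(k-1)^{1-q}\big)^{1/q}\ge2\gamma .$$

*(b) If $p>2$, then Theorem 2(b) determines $D$ for all sufficiently small $\gamma$, and as $\gamma\to0$,*
$$D=\left\lfloor\frac{m_p^{2/p}}{\gamma^2}+\frac{8-p}6+o(1)\right\rfloor .$$

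**Proof:** A standard symmetrization removes the thresholds: replace $(\ell_b,\theta_b)$ by $\frac12(\ell_b-\ell_{-b},\theta_b-\theta_{-b})$. So the two kinds of shattering coincide. By the Hahn-Banach theorem, they hold exactly when $\rho(x_S)\ge2\gamma$ for all $S$.

The supremum defining $\rho_p(k)$ is attained in a finite-dimensional $\ell_p$ space. To see this, replace a configuration by the normalized $\ell_p$ sum of all its relabelings. This does not decrease the minimum margin, and it makes the centroids closest pairs. The $p$th powers of the margins, indexed by $s$, are then the coordinates of a point in the convex hull of the compact set $\{(F_s(a))_s:N(a)\le1\}$. Conversely, each point of this compact hull is a finite convex combination, so it is realized in the same way on a finite measure space. Since $L_p(\mu)$ contains every finite-dimensional $\ell_p$ space isometrically, both dimensions equal $D$.

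For (a), Theorem 2(a) gives $\rho_p(k)\ge2k^{-1/q}$ for $k\ge16$. Thus $D\ge16$, and the formula applies.

For (b), $\rho_p(k)^p$ lies between the least and greatest entries of the $2\times2$ game. By (4) and Lemma 3,
$$\rho_p(k)^p=\Big(\frac4{k-1}\Big)^{p/2}m_p\Big(1-\frac{p(p-2)}{12k}+o(1/k)\Big).$$
Equivalently, $4m_p^{2/p}/\rho_p(k)^2=k-\frac{8-p}6+o(1)$. Apply this at $k=D$ and $k=D+1$. $\square$

## 5. Epilogue

At $p=2$ all the simplices $t^\omega$ are congruent, so Theorem 1 does not have to choose among them. Theorem 2 makes that choice for other $p$. For $p<2$ the optimal simplex lies in $\ell_p^k$, so part (a) is also exact in $\ell_p^d$ whenever $d\ge k$. Our simplices for $p>2$ use exponentially many coordinates.

Two of our steps have relatives elsewhere. Extremal vectors with two values also occur for the centering projection $a\mapsto a-\bar a$, which corresponds to $s=1$ (Franchetti, 1990; Lewicki & Skrzypek, 2016). For even $k$, the bound on $z$ in Lemma 4 is a case of a norm inequality for zero-sum vectors conjectured by Holevo and Utkin (2026); see Zhang (2026). We proved it directly in order to cover odd $k$ as well.

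Small values of $k$ remain open. We expect Theorem 2(a) to hold for $k<16$ too, but have not proved it. Our argument also gives no explicit value of $k_0(p)$.
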